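\documentclass[aps,prl,twocolumn]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Memory and Data Exponents for Learning from Extremal Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a minimal model of multiple instance learning, a bag of $n$ Gaussian vectors in $\mathbb R^d$ is labeled by its largest projection on an unknown direction. Levien and GrandPre found that gradient descent stalls on this model when $\alpha=\ln n/d$ is fixed. We prove unconditional lower bounds for arbitrary finite-precision learners in that regime, and we match them in the exponent. First, given $e^{\kappa d}$ bags with exact labels, we find the number of bits that must be extracted from each bag. This result covers pure background bags, and also bags whose planted instance is blurred by Gaussian noise orthogonal to the target. Second, we find the least possible product of bags, epochs and memory. This result is for background bags, read in a fixed order, whose labels are binary, coarsely graded, or noisy on the scale of the label. The optimal product has a phase transition, beyond which more data do not lower it. For learners with subexponential memory and epochs we obtain a sharp sample threshold. It is an explicit power of $n$ below one, and it is attained by a single gradient step on the instances of large norm. Some restriction on the labels is necessary: at large $\alpha$, exact labels allow weak recovery below this threshold.
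\end{abstract}

\maketitle

\textit{Introduction.---}%
A tissue slide may be diagnosed from one patch, and the activity of a molecule may come from one conformation. Multiple instance learning (MIL) describes such data as bags of instances with one label per bag \cite{dietterich,maron}. In the simplest version, bag $k$ consists of vectors $x^k_1,\dots,x^k_n\in\mathbb R^d$ and has the label
\begin{equation}
  w^k=\max_{i\le n}\ip{x_i^k}{\theta},
  \label{eq:label}
\end{equation}
where $\theta$ is an unknown unit vector. We call $\ip{x}{\theta}$ the score of $x$, and the instance of largest score the \emph{witness}.

Levien and GrandPre \cite{LG} studied this problem for Gaussian bags of size $n=e^{\alpha d}$. Using the random energy model \cite{derrida,LM}, they derived limit equations for gradient descent with softmax pooling. In these equations the overlap with $\theta$ does not move outside a retrieval phase. They asked how training breaks down as $n$ and $d$ grow, and suggested that other methods, such as expectation maximization (EM), might do better early in training. This raises a question which no analysis of a single algorithm can settle: how much of the difficulty belongs to the data?

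We answer it for two resources. Theorem~\ref{thm:width} gives the number of bits that any pooling scheme must extract from each bag. Theorem~\ref{thm:cost} gives the least training cost, meaning bags times epochs times memory, for unplanted bags with noisy or graded labels read in a fixed order. Both results are exact at exponential order. Below the threshold the overlap of every learner with $\theta$ tends to zero, and above it the overlap of an explicit learner tends to one. The optimal learners select instances by their norm, which requires no initial estimate of $\theta$.

\textit{Related work.---}%
Standard MIL algorithms include diverse density \cite{maron}, EM-DD \cite{emdd} and attention pooling \cite{ilse}. For a related Gaussian model, Levien \cite{levien} showed that of order $dn^2(\ln n)^6$ bags suffice for an EM iteration with a random start.

Our lower bounds belong to the study of estimation under memory and communication constraints \cite{shamir,BGMNW,raz,DS,recent}. Dudeja and Hsu \cite{DH} bounded the product of samples, passes and memory for tensor PCA and related problems. We use the product structure of communication transcripts \cite{BJKS}, a Hellinger inequality of Jayram and of Braverman \emph{et al.} \cite{jayram,BGMNW}, and a variant of Shearer's inequality \cite{shearer}.

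The closest results concern the needle problem \cite{LZ,needle} and the detection of planted structures in streams \cite{GHPS}. The idea of cutting a stream into blocks with about one planted item each comes from the needle literature. In those problems the signal is planted at a single rate. Here witnesses of different norms arrive at exponentially different rates, and a block long enough to hold a rare witness holds enough common ones to reveal $\theta$. Our main technical contribution is a multiscale argument that separates these rates.

\textit{Data generating process.---}%
Fix $\alpha>0$, let $n=\lceil e^{\alpha d}\rceil$, and draw $\theta$ uniformly from the unit sphere. Given $\theta$, there are $\ell$ independent bags with iid ${\rm Normal}(0,I_d)$ instances. With a fixed probability $q\in[0,1]$ a bag is \emph{positive}, and one uniformly chosen instance is replaced by
\begin{equation}
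  \rho\sqrt d\,\theta+g,\qquad g\sim{\rm Normal}(0,I_d-\theta\theta^\top).
  \label{eq:planted}
\end{equation}
We assume $\rho^2>2\alpha$, which is the identifiable regime of Ref.~\cite{LG}. In the notation used there, $\boldsymbol\beta_{\rm true}=\rho\sqrt d\,\theta$ and the label is $\rho\sqrt d\,w$. All parameters except $\theta$ are known.

Reference~\cite{LG} takes $g=0$. No general lower bound can hold in that case, because the planted vector is the instance whose squared norm equals their label. The blur $g$ removes this shortcut. It leaves the label unchanged and moves the planted projection on any fixed direction by $O(1)$, against a scale of $\sqrt d$. It therefore does not alter their limit equations.

The learner sees a label $z$ of one of three kinds.

(i) \emph{Exact:} $z=w$.

(ii) \emph{Noisy:} $z=w+\sigma\sqrt d\,\xi$, with $\xi$ an independent standard normal and $\sigma>0$ fixed. This is the bag-level noise model of Ref.~\cite{LG}.

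(iii) \emph{Graded:} $z=Q(w)$, where $Q=Q_d$ is a nonconstant, nondecreasing step function and the least likely value of $Q$ has probability $e^{-o(d)}$.

Graded labels include standard MIL classification, $z=\one\{w>\tau\}$, with any fixed proportion of ones.

\textit{Training.---}%
A learner outputs a unit vector $\hat\theta$. We say that it \emph{recovers} if $\ip{\hat\theta}{\theta}\to1$ in probability as $d\to\infty$, and that it \emph{fails} if $\ip{\hat\theta}{\theta}\to0$ in probability. We consider two classes of learners. Both may use randomness and unlimited computation.

A \emph{pooling learner of width $W$} repeatedly picks a bag and evaluates a one-bit function of that bag and its label. Each choice may depend on all earlier answers, and at most $W$ functions are evaluated on any one bag.

A \emph{streaming learner} makes $T$ passes (epochs) through the bags in the same order, and keeps $M$ bits between bags. Its update is any function of the time, the stored bits, the entire current bag and its label. The output is computed from the final state. We define
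\begin{equation}
  \text{cost}=\ell\,T M .
\end{equation}
This is the familiar count of examples processed times model size.

Full-batch, cyclic and online gradient descent on any architecture are streaming learners, with $M$ the number of bits in the parameters and the optimizer state. So are EM iterations that recompute their assignments from the current parameters, and hybrids of the two. Each is also a pooling learner of width $TM$, even if the bags are reshuffled between epochs.

\textit{Witness asymptotics.---}%
A typical witness has score close to $\sqrt{ad}$, where
\begin{equation}
  a=\begin{cases}2\alpha,&q=0,\\ \rho^2,&q>0\ \text{(positive bags)}.\end{cases}
\end{equation}
Its squared norm is about $(a+s)d$, where $sd$ is the contribution of the directions orthogonal to $\theta$. Usually $s\approx1$. A value $s>1$ occurs in a fraction $e^{-I(s)d}$ of the bags, with
\begin{equation}
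  I(s)=\tfrac12\,(s-1-\ln s).
\end{equation}
Among $e^{\kappa d}$ bags the largest value is therefore $s_\kappa$, the solution of $I(s_\kappa)=\kappa$ with $s_\kappa>1$.

Long witnesses are rare, but they have few competitors of the same length. When $q=0$, an instance of squared norm $(2\alpha+s)d$ is the witness with probability about $e^{-J(s)d}$, where
\begin{equation}
  J(s)=\tfrac12\ln\!\left(1+\frac{2\alpha}{s}\right).
\end{equation}
Both theorems express the competition between these two effects. All proofs are in the Supplemental Material.

\textit{Pooling width.---}%
Define
\begin{equation}
  b(\kappa)=\alpha-I(a+s_\kappa).
\end{equation}
To exponential order, $e^{b(\kappa)d}$ is the mean number of background instances in one bag that are as long as the longest witness in the dataset.

\begin{theorem}[Width]\label{thm:width}
Fix $\kappa,\epsilon>0$ and $q\in[0,1]$. Let the labels be exact and the planted instances be given by Eq.~\eqref{eq:planted}.

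(a) Every pooling learner with $\ell\le e^{\kappa d}$ and $\ell W\le e^{(\kappa+b(\kappa)-\epsilon)d}$ fails. In particular, this applies if $\ell\le e^{\kappa d}$ and $W\le e^{(b(\kappa)-\epsilon)d}$.

(b) Some nonadaptive pooling learner with $\ell\le e^{\kappa d}$ and $W\le e^{(\max\{b(\kappa),0\}+\epsilon)d}$ recovers.
\end{theorem}

Thus, at exponential order, no adaptive choice of attention queries improves on keeping the longest instances. For planted bags, the limit $\kappa\to0$ gives a new boundary inside the identifiable regime. If
\begin{equation}
  \tfrac12\left[\rho^2-\ln(1+\rho^2)\right]<\alpha<\tfrac12\rho^2 ,
\end{equation}
then learning from subexponentially many bags requires exponential width. Below the lower boundary, $e^{\epsilon d}$ bags and width $e^{\epsilon d}$ suffice for every $\epsilon>0$.

\textit{Training cost.---}%
Now let $q=0$ and define
\begin{equation}
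  C(\kappa)=\min_{1\le s\le s_\kappa}\big[I(s)+J(s)\big].
\end{equation}
The derivative of $I+J$ has the sign of $s^2+(2\alpha-1)s-4\alpha$, so the unconstrained minimum is at
\begin{equation}
  s^\star=\tfrac12\left(1-2\alpha+\sqrt{1+12\alpha+4\alpha^2}\right)\in(1,2).
\end{equation}
With $\kappa^\star=I(s^\star)$ and $C^\star=I(s^\star)+J(s^\star)$, this gives
\begin{equation}
  C(\kappa)=\begin{cases}
    \kappa+J(s_\kappa),&\kappa<\kappa^\star\quad\text{(data limited)},\\
    C^\star,&\kappa\ge\kappa^\star\quad\text{(saturated)}.
  \end{cases}
\end{equation}
The transition at $\kappa^\star$ has the same origin as freezing in the random energy model. Below it, witnesses of the most useful length are too rare to appear in the sample.

\begin{theorem}[Cost]\label{thm:cost}
Fix $\kappa,\epsilon>0$. Let $q=0$ and let the labels be noisy or graded.

(a) Every streaming learner with $\ell\le e^{\kappa d}$ and $\ell TM\le e^{(C(\kappa)-\epsilon)d}$ fails.

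(b) Some streaming learner with $T=1$, $\ell\le e^{\kappa d}$ and $\ell M\le e^{(C(\kappa)+\epsilon)d}$ recovers.

(c) Some streaming learner with $T=1$, $M=O(d^2)$ and $\ell\le e^{(C^\star+\epsilon)d}$ recovers.

Parts (b) and (c) also hold for exact labels.
\end{theorem}

Since $C(\kappa)\ge C^\star$, parts (a) and (c) give a sharp sample threshold for learners with $TM=e^{o(d)}$:
\begin{equation}
  \ell=n^{C^\star/\alpha+o(1)},\qquad C^\star<\tfrac12\ln(1+2\alpha)<\alpha .
\end{equation}
The estimator that attains it is
\begin{equation}
  \hat\theta\ \propto\ \sum_{k=1}^\ell\zeta^k\!\!\sum_{i:\ \|x_i^k\|^2\ge(2\alpha+s^\star)d}\frac{x_i^k}{\|x_i^k\|},
  \label{eq:gated}
\end{equation}
where $\zeta^k$ is a centered one-bit version of the label. This is one gradient step from zero for a linear model that sum-pools the normalized long instances. Table~\ref{tab:exponents} lists some values.

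\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c|c}
$\alpha$ & $J(1)/\alpha$ & $C^\star/\alpha$ & $\kappa_0/\alpha$ & $\kappa^\star/\alpha$\\
\hline\hline
0.05 & 0.953 & 0.916 & 0.682 & 0.034\\
0.25 & 0.811 & 0.726 & 0.477 & 0.067\\
1 & 0.549 & 0.470 & 0.293 & 0.058
\end{tabular}
\caption{Exponents for $q=0$, as powers of $n$. The columns give the cost as $\kappa\to0$, the saturated cost, the number of bags at which $b(\kappa)$ reaches zero, and the number at which the cost saturates.}
\label{tab:exponents}
\end{table}

Theorem~\ref{thm:cost}(a) is stronger than the bound obtained from width alone. Let $\kappa_0$ solve $b(\kappa_0)=0$. For $q=0$ this is the value at which the increasing function $I$ meets the decreasing function $J$, so $\kappa_0<C^\star$. Between these exponents a short summary of each bag is enough, but a learner with small memory cannot combine the summaries.

To prove the stronger bound, we sort the instances into shells by norm and let the shells influence the label one at a time, starting with the longest. For the shell with parameter $s$ we cut the stream into about $\ell e^{-I(s)d}$ blocks. Each block passes on $TM$ bits, of which only a fraction $e^{-J(s)d}$ can concern the high-scoring instances of that shell. The difficulty is that the learner could use the earlier shells to decide where to look. We rule this out by changing measure along a nested sequence of blocks.

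The argument needs that no label value is much more informative than a typical one. Exact labels violate this, since an exponentially large dataset contains exceptionally large maxima. The conclusion itself can then be false.

\begin{proposition}\label{prop:exact}
Let $q=0$, $\alpha\ge600$ and $\epsilon>0$, and let the labels be exact. Some streaming learner with $T=1$, $M=O(d^2)$ and $\ell\le e^{(\frac12\ln(\alpha+4)+\epsilon)d}$ has $\ip{\hat\theta}{\theta}\ge1/2$ with probability tending to one. Moreover, $\frac12\ln(\alpha+4)<C^\star$.
\end{proposition}

This learner tests candidate directions taken from the bags with the largest labels. The idea of starting from instances of positive bags goes back to diverse density \cite{maron}.

\textit{Discussion.---}%
Under the hypotheses of Theorem~\ref{thm:cost}, an exponential training cost is a property of extremal data. No temperature schedule, architecture or coupling with EM removes it. The cost is nevertheless a smaller power of $n$ than the bag size, because the norm of an instance carries information about whether it is the witness. Proposition~\ref{prop:exact} shows where a search over instances can gain more: when rare, extreme labels are measured precisely.

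We have not determined the optimal cost for exact labels or for planted bags. When $b(\kappa)\ge0$, Theorem~\ref{thm:width} places its exponent for exact labels between $\kappa+b(\kappa)$ and $2\kappa+b(\kappa)$, the upper value coming from storing every answer. These bounds meet as $\kappa\to0$. We also leave open whether Theorem~\ref{thm:cost}(a) survives reshuffling. Finally, Eq.~\eqref{eq:gated} runs in nearly linear time, but the learners in part (b) of each theorem end with an exhaustive search.

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{3}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bfseries Supplemental Material}
\end{center}

\section{Background: large deviations and information inequalities}

We call a sequence \emph{negligible}, and write $\negl$, if it decays faster than every exponential in $d$. We call it \emph{small} if it is $e^{-\Omega(d)}$. A random variable is small if its absolute value is $e^{-\Omega(d)}$ outside an event of small probability.

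For probability measures, $\mu\preceq\nu$ means that $\mu(E)\le e^{o(d)}\nu(E)+\negl$ uniformly over events $E$. Equivalently, $\mu$ is at most $e^{o(d)}\nu$ plus a measure of negligible mass. This relation is transitive and is preserved by products with a bounded number of factors.

We write $h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ for the squared Hellinger distance. It is jointly convex, at most $2$, and at most the relative entropy $D(\mu\|\nu)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

\subsection{Gaussian estimates}

\begin{lemma}\label{lem:ld}
Fix $c,t>0$, let $v=\sqrt{cd}\,(1+o(1))$, and let $x\sim{\rm Normal}(0,I_d)$.

(i) If $t\ge1$, then $\PP(\|x\|^2\ge td)=e^{-I(t)d+o(d)}$.

(ii) $\PP(\ip x\theta\ge v,\ \|x\|^2\ge td)=e^{-F(c,t)d+o(d)}$, where $F(c,t)=c/2+I(\max\{1,t-c\})$. The function $F$ is strictly increasing in $c\ge0$.

(iii) If $t>c$, then uniformly over fixed vectors $x'$ with $\|x'\|^2\le td$, a uniform $\theta$ satisfies $\PP(\ip{x'}\theta\ge v)\le(1-c/t)^{d/2}e^{o(d)}$.
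\end{lemma}

\begin{proof}
Part (i) is Cram\'er's theorem for a $\chi^2$ variable. In (ii), the score is independent of the orthogonal part of $x$, so the rate is $\inf_{c'\ge c}F(c',t)$. The infimum is at $c$ because $\partial_cF=1/(2\max\{1,t-c\})>0$. Part (iii) follows from the density of one coordinate of $\theta$, which is $O(\sqrt d)(1-u^2)^{(d-3)/2}$.
\end{proof}

Define $v_-$ by $n(1-\Phi(v_-))=d^2$. Then $v_-=\sqrt{2\alpha d}\,(1+o(1))$, and a background bag has $\PP(w<v_-)\le e^{-d^2}$. We will also use
\begin{equation}
  J_c(s):=\alpha+I(s)-I(c+s)=\alpha-\frac c2+\frac12\ln\left(1+\frac cs\right).
  \label{eq:Jc}
\end{equation}
For $s\ge1$ this is decreasing in $c$, and $J_{2\alpha}=J$.

Let $N$ be a sum of independent indicators. The Chernoff bound gives $\PP(N>d^2+2\E N)\le e^{-d^2}$. If $\E N\le r\le1$, then $\E[N^2e^N]=O(r)$. In that case Bernstein's inequality applies to iid copies $Z_k$ of any $Z$ with $|Z|\le N$:
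\begin{equation}
  \PP\Big(\Big|\frac1\ell\sum_{k\le\ell}Z_k-\E Z\Big|>\lambda r\Big)\le2e^{-\Omega(\lambda^2\ell r)},\qquad0<\lambda\le1.
  \label{eq:bernstein}
\end{equation}

\subsection{Information about a random region}

For a list $X=(x_1,\dots,x_N)$ and a set $S$, let $X_S$ be the list in which each $x_i\notin S$ is replaced by a blank. The next lemma is a version of Shearer's inequality \cite{shearer} for regions of feature space. It is proved by the usual tensorization of relative entropy. We write $\mathcal L$ for the law of a random variable.

\begin{lemma}\label{lem:shearer}
Let the $x_i$ be iid with law $\gamma$. Let $S$ be an independent random set with $\gamma(S)\le1/2$, and suppose that $\PP(x\in S)\le p$ for every fixed $x$. If $\Sigma=\Sigma(X)$ takes at most $2^W$ values, then
\[
  \E\,h^2\big(\mathcal L(\Sigma\mid S,X_S),\mathcal L(\Sigma)\big)\le5pW .
\]
\end{lemma}

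\begin{proof}
Write $\mu_S$ for the image of a law $\mu$ under blanking. First let $N=1$, $f=d\mu/d\gamma$ and $\varphi(f)=f\ln f-f+1$. We have
\[
  \frac{(f-1)^2}{2\max\{1,f\}}\le\varphi(f)\le(f-1)^2 .
\]
Put $\Delta=\mu(S)-\gamma(S)$. The blank contributes at most $\Delta^2/\gamma(S^c)\le2\Delta^2$ to $D(\mu_S\|\gamma_S)=\int\varphi(d\mu_S/d\gamma_S)\,d\gamma_S$. The set $S$ contributes $\int_S\varphi(f)\,d\gamma$, which is at least $\Delta^2/2$ by Jensen's inequality. Hence $D(\mu_S\|\gamma_S)\le5\int_S\varphi(f)\,d\gamma$, and
\[
  \E_SD(\mu_S\|\gamma_S)\le5p\,D(\mu\|\gamma).
\]

For general $N$, let $\mu^i$ be the conditional law of $x_i$ given $x_1,\dots,x_{i-1}$ under $\mu$. The chain rule and convexity give $D(\mu_S\|\gamma_S^{\otimes N})\le\sum_i\E_\mu D(\mu^i_S\|\gamma_S)$. Averaging over $S$ bounds this by $5p\sum_i\E_\mu D(\mu^i\|\gamma)=5p\,D(\mu\|\gamma^{\otimes N})$.

Now take $\mu=\mathcal L(X\mid\Sigma)$ and average over $\Sigma$. The mutual information of $\Sigma$ and $X_S$ given $S$ is then at most $5p$ times the entropy of $\Sigma$, which is at most $W$. The claim follows from $h^2\le D$.
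\end{proof}

\subsection{Combining blocks}

The \emph{transcript} of a deterministic pooling learner is its list of answers. Such a learner is a communication protocol with one player per bag, so the following result applies.

\begin{lemma}[{\cite[Lemma 2]{BGMNW}}, based on \cite{jayram}]\label{lem:jayram}
Let the labeled bags be independent, each with law $\mu_0$ or $\mu_1$. Let $\mathcal T_{\rm none}$, $\mathcal T_{\rm all}$ and $\mathcal T_k$ be the laws of the transcript when no bag, every bag, or only bag $k$ has law $\mu_1$. Then, with an absolute implied constant,
\[
  h^2(\mathcal T_{\rm all},\mathcal T_{\rm none})\le O(1)\sum_kh^2(\mathcal T_k,\mathcal T_{\rm none}).
\]
\end{lemma}

For Theorem~\ref{thm:cost} we will control the individual terms only on a good event. We therefore need a version whose hypothesis holds in probability.

\begin{lemma}\label{lem:glue}
Given $\theta$, let $\mu=\bigotimes_B\mu_B$ and $\nu=\bigotimes_B\nu_B$ have $e^{O(d)}$ factors, with $\mu_B\preceq\nu_B$ uniformly in $B$ and $\theta$. Let $\Pi$ be a finite-valued function whose level sets are product sets $\prod_BA_B(\Pi)$, and put $f_B=\mu_B(A_B)/\nu_B(A_B)$. Draw $\theta$ at random and then draw the data from $\nu$. If $\sum_B(f_B-1)^2$ is small, then $\prod_Bf_B-1$ is small.
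\end{lemma}

\begin{proof}
Choose $K=e^{o(d)}$, $K\ge1$, so that each measure $\min\{\mu_B,K\nu_B\}$ has mass $1-\negl$. Add a multiple of $\nu_B$ to obtain a probability measure $\mu'_B\le(K+1)\nu_B$, and define $f'_B$ from $\mu_B'$. Summing over level sets bounds $\E|f_B-f'_B|$ by twice the total variation distance between $\mu_B$ and $\mu'_B$, which is negligible. Hence $\sum_B|f_B-f_B'|$ is small.

Put $u_B=(f'_B-1)/(2K)\in[-\frac12,\frac12]$, $Y=\sum_Bu_B$ and $V=\sum_Bu_B^2$. Then $V$ is small. For either sign, $\nu_B\pm(\mu_B'-\nu_B)/(2K)$ is a probability measure. Summing the product of these measures over the level sets of $\Pi$ gives
\[
  \E\prod_B(1\pm u_B)\le1 .
\]
Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, averaging the two inequalities gives $\E[e^{-V}\cosh Y]\le1$. Therefore $\E[e^{-V}Y^2]\le2\,\E[1-e^{-V}]$, which is small. It follows that $Y$ is small, hence so is $2KY=\sum_B(f'_B-1)$, and hence so is $\sum_B(f_B-1)$. Finally, when all $|f_B-1|\le\frac12$,
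\[
  \Big|\ln\prod_Bf_B-\sum_B(f_B-1)\Big|\le\sum_B(f_B-1)^2 . \qedhere
\]
\end{proof}

\section{Optimal learners}
\label{si:upper}

\subsection{The signal in one bit of the label}

Let $q=0$. For exact or noisy labels, let $\tau$ be the median of $w$ and use the bit $\one\{z>\tau\}$. For graded labels, let $\tau$ be a jump point of $Q$ and use the bit $\one\{w>\tau\}$, which $z$ determines almost surely. In all cases both $\PP(w\le\tau)$ and $\PP(w>\tau)$ are $e^{-o(d)}$, so
\[
  v_+:=\tau+1=\sqrt{2\alpha d}\,(1+o(1)).
\]
Let $\zeta$ be the bit minus its mean. Let $\psi(w)$ be the probability that the bit equals one given $w$. This is either $\one\{w>\tau\}$ or $\Phi((w-\tau)/(\sigma\sqrt d))$, so it is nondecreasing.

Let $y$ be the score of $x_1$ and let $w'$ be the largest of the other scores. Then
\begin{equation}
  \E[\zeta\mid x_1]=\chi(y)-\E\chi,\qquad\chi(y):=\E_{w'}\big[(\psi(y)-\psi(w'))_+\big]\in[0,1].
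  \label{eq:chi}
\end{equation}
The function $\chi$ is nondecreasing. It satisfies $\chi(y)\le\PP(w'<y)$ and $\chi(v_+)\ge\PP(w\le\tau)[\psi(\tau+1)-\psi(\tau)]$. Therefore
\begin{equation}
  \chi(v_-)=\negl,\qquad\chi(v_+)\ge e^{-o(d)},\qquad\E\chi\le2d^2/n .
  \label{eq:chibounds}
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:width}(b) and \ref{thm:cost}(b)}

Fix $s>1$ and $\eta>0$, and take $\ell=\lceil e^{(I(s)+\eta)d}\rceil$. Call an instance \emph{long} if $\|x\|^2\ge(a+s)d$. If $q=0$, put $v=v_+$ and let $\zeta$ be as above. If $q>0$, put $v=\rho\sqrt d$ and $\zeta=1$.

Let $\mathcal N$ be a $d^{-2}$-net of the sphere of size $e^{O(d\ln d)}$. For $\theta'\in\mathcal N$, let $N^k(\theta')$ be the number of long instances in bag $k$ with $\ip x{\theta'}\ge v-1$. The learner maximizes
\[
  \Psi(\theta')=\frac1\ell\sum_k\zeta^kN^k(\theta')
\]
over $\mathcal N$. Let $\theta_0$ be the net point nearest to $\theta$. We claim that for each fixed $\delta\in(0,1)$,
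\begin{equation}
  \E\Psi(\theta_0)\ge e^{-I(s)d-o(d)},\qquad
  \sup_{\ip{\theta'}\theta\le1-\delta}\E\Psi(\theta')\le e^{-I(s)d-\Omega(d)} .
  \label{eq:gap}
\end{equation}
Note that $\|x\|>d^2$ has negligible probability, and that otherwise $\ip x\theta\ge v$ implies $\ip x{\theta_0}\ge v-1$.

Suppose $q=0$. By Eq.~\eqref{eq:chi},
\[
  \E\Psi(\theta')=n\,\E\big[(\chi(y)-\E\chi)\,\one\{x\text{ long},\ \ip x{\theta'}\ge v-1\}\big].
\]
The first bound in Eq.~\eqref{eq:gap} follows from Eq.~\eqref{eq:chibounds} and Lemma~\ref{lem:ld}(ii), since $F(2\alpha,2\alpha+s)=\alpha+I(s)$. For the second bound, the contribution of $y<v_-$ is negligible. If $y\ge v_-$ and $\ip x{\theta'}\ge v-1$, then the projection of $x$ on the direction of $\theta+\theta'$ is at least $\sqrt{cd}\,(1+o(1))$, where $c=2\alpha/(1-\delta/2)$. The bound follows because $F$ is strictly increasing in $c$.

Suppose $q>0$. For every $\theta'$ the background contributes at most $e^{(\alpha-\rho^2/2-I(s))d+o(d)}$, and $\alpha<\rho^2/2$. At $\theta_0$ the planted instance contributes $qe^{-I(s)d+o(d)}$. At a distant $\theta'$ it is counted only if $\|g\|^2\ge sd$ and $\ip g{\theta'}\ge\delta\rho\sqrt d-1$. This event has rate at least $F(\delta^2\rho^2,s)>I(s)$. This proves Eq.~\eqref{eq:gap}.

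In both cases $N^k(\theta')$ is bounded by a sum of independent indicators with mean at most $r=e^{-I(s)d+o(d)}$. Apply Eq.~\eqref{eq:bernstein} with $\lambda=e^{-\eta d/3}$. The failure probability is doubly exponentially small, so we may take a union bound over $\mathcal N$. By Eq.~\eqref{eq:gap}, the maximizer has overlap greater than $1-\delta$ with probability tending to one.

It remains to count bits. For each long instance the learner needs only $\zeta$ and the cell of $x$ in an arrangement of $|\mathcal N|$ hyperplanes. There are at most $(|\mathcal N|+1)^d$ cells, so $O(d^2\ln d)$ bits suffice. A bag has on average $e^{(\alpha-I(a+s))d+o(d)}$ long background instances. By the Chernoff bound, with high probability every bag fits in width $e^{\max\{\alpha-I(a+s),0\}d+o(d)}$; any overflow is discarded. Taking $s$ just below $s_\kappa$ and $\eta<\kappa-I(s)$ proves Theorem~\ref{thm:width}(b).

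For $q=0$, Eq.~\eqref{eq:Jc} and the Chernoff bound show that all the long instances in the dataset fit in $M=e^{(J(s)+\eta)d+o(d)}$ bits. One pass therefore has cost $e^{(I(s)+J(s)+2\eta)d+o(d)}$. Taking $s\in(1,s_\kappa)$ close to the minimizer in $C(\kappa)$, and then $\eta$ small, proves Theorem~\ref{thm:cost}(b). \qed

\subsection{Proof of Theorem~\ref{thm:cost}(c)}

Take $s=s^\star$, and let $Z=\zeta\sum_{i\ \rm long}x_i/\|x_i\|$ be the contribution of one bag to Eq.~\eqref{eq:gated}. By Eq.~\eqref{eq:chi} and rotational symmetry, $\E Z=m_0\theta$, where
\[
  m_0=n\,\E\Big[\chi(y)\,\frac{y}{\|x\|}\,\one\{x\text{ long}\}\Big]\ge e^{-I(s)d-o(d)} .
\]
For the inequality, note that negative $y$ contribute negligibly, and keep only the event $y\ge v_+$, $\|x\|\le d^2$. Since $|\zeta|\le1$ and the terms of the sum are independent and centered,
\[
  \E\|Z\|^2\le n\,\PP(x\text{ long})=e^{(J(s)-I(s))d+o(d)} .
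\]
Hence
\[
  \E\Big\|\frac1{\ell m_0}\sum_kZ_k-\theta\Big\|^2\le\frac{e^{C^\star d+o(d)}}{\ell},
\]
which tends to zero for $\ell=\lfloor e^{(C^\star+\epsilon)d}\rfloor$. Rounding each coordinate of each $Z_k$ to a multiple of $e^{-(I(s)+1)d}$ changes the normalized sum by $o(1)$. The running sum has norm $O(\ell n)$, so it takes $O(d)$ bits per coordinate. \qed

\section{Lower bound on the pooling width}
\label{si:width}

We prove Theorem~\ref{thm:width}(a). In this section and the next we fix the learner's random seed, and compare its output with its output under a null law that does not depend on $\theta$. Under such a law the overlap tends to zero. It is therefore enough to show that the total variation distance between the two outputs, averaged over $\theta$, tends to zero.

\subsection{Truncation}

Since $J_a(s_\kappa)=\kappa+b(\kappa)$, we can choose $s>s_\kappa$ with $J_a(s)\ge\kappa+b(\kappa)-\epsilon/2$. We include the type of a bag, positive or negative, in its label; this can only help the learner. Put $(c,v)=(2\alpha,v_-)$ for a negative bag and $(c,v)=(\rho^2,\rho\sqrt d)$ for a positive bag. Call an instance \emph{short} if $\|x\|^2<(c+s)d$.

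We make two changes to the model. The planted instance is conditioned to be short, and $w$ is replaced by
\[
  \bar w=\max\big\{v,\ \max_{i\ \rm short}\ip{x_i}\theta\big\}.
\]
By Lemma~\ref{lem:ld}, these change the law of a bag by at most $e^{-I(s)d+o(d)}$ in total variation. As $I(s)>\kappa$, they change the law of the dataset by $o(1)$.

Under the \emph{null} law all instances are iid Gaussian. The type and $\bar w$ are drawn independently of them, from their marginal law in the modified model.

\subsection{One bag}

\begin{lemma}\label{lem:onebag}
Fix a type, and let $\Sigma(X,\bar w)$ take at most $2^W$ values. The squared Hellinger distance between the laws of $\Sigma$ under the modified model and under the null has average over $\theta$ at most $We^{-J_c(s)d+o(d)}+\negl$.
\end{lemma}

\begin{proof}
For fixed $\theta$ the model is not absolutely continuous with respect to the null, so we average over a small rotation. Let $\theta'$ be uniform among the unit vectors at angle $1/d$ from $\theta$, and put
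\[
  S=\{x\text{ short}:\ip x{\theta'}\ge v-1\}.
\]
For large $d$, the set $S$ contains every short instance of score at least $v$, including a planted one. Thus $\bar w$ is a function of $(\theta,X_S)$. Given $(\theta,\theta',X_S)$, the blanked instances are iid Gaussians conditioned to avoid $S$, as under the null.

For fixed $u$ and an iid Gaussian bag $X$, let $R_u$ be the law of $\Sigma(X,u)$, and let $R_{u,X_S}$ be its conditional law given $(\theta',X_S)$. The two laws in the lemma are $\E[R_{\bar w,X_S}\mid\theta]$ and $\E[R_{\bar w}\mid\theta]$, with both expectations taken in the modified model. By convexity it suffices to bound
\begin{equation}
  \E\,h^2(R_{\bar w,X_S},R_{\bar w}).
  \label{eq:onebag}
\end{equation}

Put $N_0=1+d^2+2n(1-\Phi(v-1))=e^{o(d)}$. Call $(\theta',X_S)$ \emph{regular} if two conditions hold. First, $S$ contains at most $N_0$ instances. Second, after projection on $\theta'^\perp$, each of them is at distance at least one from the origin and from the line spanned by any other. Irregularity has negligible probability. For the first condition this is the Chernoff bound. For the second, project further on the complement of $\theta$ and $\theta'$, and use $n^2\PP(\chi^2_{d-3}\le1)=\negl$.

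Given $\theta'$, we have $\theta=\cos(1/d)\,\theta'+\sin(1/d)\,e$, with $e$ uniform on the unit sphere of $\theta'^\perp$. The one- and two-dimensional marginals of $e$ have continuous densities bounded by $d$. So, for a fixed regular configuration and random $e$, the scores of any one or two instances in $S$ have density at most $2d^3$.

Let $\mathfrak m$ be a unit atom at $v$ plus Lebesgue measure on $[v,\sqrt{(c+s)d}]$. We claim that, on regular configurations,
\begin{equation}
  \mathcal L(\theta',X_S,\bar w)\le e^{(c/2-\alpha)d+o(d)}\;\mathcal L_{\rm null}(\theta',X_S)\otimes\mathfrak m .
  \label{eq:density}
\end{equation}
In a negative bag, $X$ is independent of $(\theta,\theta')$. Given $(\theta',X_S)$, the variable $\bar w$ has an atom of mass at most one at $v$, and density at most $2d^3N_0$ above $v$. This gives Eq.~\eqref{eq:density}.

In a positive bag, the law of $(\theta,\theta',X)$ is the null law weighted by
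\[
  \frac{1+o(1)}{n\phi(v)}\sum_{i:\,x_i\in S}\delta\big(\ip{x_i}\theta-v\big),
\]
with the delta function understood through the coarea formula. Now integrate over $e$. On $\{\bar w=v\}$, each term contributes at most the density of one score at $v$. On $\{\bar w\in du\}$ with $u>v$, a second instance in $S$ has score in $du$, so each pair contributes at most the joint density of two scores at $(v,u)$. The total weight relative to $\mathfrak m$ is $O(d^3N_0^2)/(n\phi(v))$, which again gives Eq.~\eqref{eq:density}.

By Eq.~\eqref{eq:density}, the quantity in Eq.~\eqref{eq:onebag} is at most
\[
  e^{(c/2-\alpha)d+o(d)}\int\E_{\rm null}\,h^2(R_{u,X_S},R_u)\,\mathfrak m(du)+\negl .
\]
By Lemmas~\ref{lem:ld}(iii) and \ref{lem:shearer}, the integrand is at most $5W(1+c/s)^{-d/2}e^{o(d)}$. Since $\mathfrak m$ has mass $O(\sqrt d)$, Eq.~\eqref{eq:Jc} completes the proof.
\end{proof}

\subsection{All bags}

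For each $\theta$, apply Lemma~\ref{lem:jayram} with $\mu_0$ the null and $\mu_1$ the modified model. In the $k$th term the other bags are null, so they are independent of $\theta$. By convexity we may fix them, and also fix the type of bag $k$. The transcript is then a function of bag $k$ with at most $2^W$ values. Since $J_c(s)\ge J_a(s)$ for each type that occurs, Lemma~\ref{lem:onebag} gives
\[
  \E_\theta h^2(\mathcal T_{\rm all},\mathcal T_{\rm none})\le\ell We^{-J_a(s)d+o(d)}+\negl\le e^{-\epsilon d/2+o(d)} .
\]
This proves Theorem~\ref{thm:width}(a). \qed

\section{Lower bound on the training cost}
\label{si:cost}

We prove Theorem~\ref{thm:cost}(a). Passing to a subsequence, assume that $\ell=e^{\kappa'd+o(d)}$ with $0\le\kappa'\le\kappa$. By continuity we can fix $\eta\in(0,\epsilon/3)$ and a finite sequence $s_0>s_1>\dots>s_m=1$ such that
\begin{equation}
  I(s_0)=\kappa'+\eta,\qquad I(s_j)+J(s_{j-1})\ge C(\kappa)-\epsilon/3\quad(1\le j\le m).
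  \label{eq:mesh}
\end{equation}
The number $m$ does not depend on $d$.

\subsection{Shells and intermediate models}

Partition $\mathbb R^d$ into \emph{shells} according to the value of $\|x\|^2/d-2\alpha$. Shell $0$ corresponds to $[s_0,\infty)$, shell $j$ to $[s_j,s_{j-1})$ for $1\le j<m$, and shell $m$ to $(-\infty,s_{m-1})$. Let $S_j$ be the set of points of shell $j$ with score at least $v_-$. By Lemma~\ref{lem:ld},
\begin{equation}
  r_j:=n\,\PP(x\in S_j)\le e^{-I(s_j)d+o(d)}\quad(j\ge0),\qquad
  p_j:=\sup_x\PP_\theta(x\in S_j)\le e^{-J(s_{j-1})d+o(d)}\quad(j\ge1).
  \label{eq:rp}
\end{equation}
Here $x$ is random in the first expression and $\theta$ is random in the second.

Give each instance an unobserved \emph{copy}, drawn independently from the Gaussian law conditioned on the same shell. For $0\le j\le m$, let $w_j$ be the maximum of $v_-$, the scores of the instances in shells $1,\dots,j$, and the scores of the copies in shells $j+1,\dots,m$. Let $\PP^j$ be the law of a bag whose label is generated from $w_j$ in place of $w$. We use the same symbol for independent bags with this law. Probabilities and expectations include the average over $\theta$, except in likelihood ratios and in the relation $\preceq$.

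The law $\PP^0$ does not depend on $\theta$. At the other end, $w_m=w$ except with probability $r_0+e^{-d^2}$, and $\ell r_0\to0$. It therefore suffices to compare the outputs under $\PP^{j-1}$ and $\PP^j$ for each $j$.

For $1\le j\le m$, let $L_j$ be the largest power of two that is at most $\max\{1,e^{(I(s_j)-\eta)d}\}$. Cut the stream into consecutive \emph{blocks of level $j$}, each of $L_j$ bags except possibly the last. These partitions become finer as $j$ increases. Since $I(s_j)-\eta\le\kappa'$, the number of blocks of level $j$ satisfies
\begin{equation}
  \lceil\ell/L_j\rceil\le\ell\,e^{-(I(s_j)-\eta)d+o(d)} .
  \label{eq:blocks}
\end{equation}

The next lemma is the only place where we use the hypothesis on the labels.

\begin{lemma}\label{lem:dom}
On any set of at most $L_j$ bags, $\PP^j\preceq\PP^{j-1}$, uniformly in $\theta$ and in the set. Consequently $\PP^j\preceq\PP^0$ on such a set.
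\end{lemma}

\begin{proof}
\emph{One bag, noisy labels.} Both $w_j$ and $w_{j-1}$ lie in $[0,\sqrt{(2\alpha+s_0)d}]$. For $|z|\le d^{5/4}$, the conditional densities of $z$ given the bag therefore have ratio $e^{O(d^{3/4})}$. The event $|z|>d^{5/4}$ has negligible probability.

\emph{One bag, graded labels.} Let $\pi_i$ be the conditional probability, given the bag, that the copy of $x_i$ lies in $S_1\cup\dots\cup S_{m-1}$. Call the bag \emph{typical} if $\sum_i\pi_i\le1/2$ and at least $n/2$ instances lie in shell $m$. The $\pi_i$ are independent. By rotational symmetry each is at most $\max_jp_j$, which is small. Their sum has mean $r_1+\dots+r_{m-1}$, which is also small. Hence $\E\exp(2d^2\sum_i\pi_i)\le2$ for large $d$. Markov's inequality, together with Hoeffding's inequality for the count in shell $m$, shows that atypical bags have negligible probability.

Fix a typical bag $X$, and let $\tilde w$ be the largest score of a copy in shell $m$. The score of one such copy has density $\phi(y)\vartheta(y)$, where $\vartheta$ is even and nonincreasing in $|y|$. Its distribution function is therefore at least $\Phi$ on $[0,\infty)$. Also $\vartheta\ge1/2$ on $[0,y_1]$ for large $d$, where $y_1^2=(2\alpha+(s_{m-1}-1)/2)d$. On $[v_-,y_1]$ the density of $\tilde w$ is thus at least $\frac n4\phi\Phi^{n-1}$, which is a quarter of the unconditional density of $w$. The probability that $w\notin[v_-,y_1]$ is small.

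Let $z$ be a label value with $\PP^j(z\mid X)>0$. Since $Q$ is monotone, $z\ge Q(y)$ for the score $y$ of every instance in shells $1,\dots,j-1$. Hence $Q(w_{j-1})=z$ whenever $\tilde w\ge v_-$, $Q(\tilde w)=z$, and no copy lies in $S_1\cup\dots\cup S_{m-1}$. The last event is independent of $\tilde w$ given $X$, so
\[
  \PP^{j-1}(z\mid X)\ge\tfrac18\big[\PP(Q(w)=z)-e^{-\Omega(d)}\big]\ge e^{-o(d)}\ge e^{-o(d)}\,\PP^j(z\mid X).
\]

\emph{Several bags.} For one bag, choose $K=e^{o(d)}$, $K\ge1$, so that $\min\{\PP^j,K\PP^{j-1}\}$ has mass $1-\negl$. Let $\lambda\le K$ be its density with respect to $\PP^{j-1}$. We have $w_j=w_{j-1}$ unless an instance or a copy lies in $S_j$, so $\E^{j-1}(\lambda-1)_+\le2r_j$. For a fixed integer $k\ge2$, this gives $\E^{j-1}\lambda^k\le1+2kK^kr_j$.

Let $\Lambda$ be the product of the densities $\lambda$ over at most $L_j$ bags. Either $L_j=1$, or $L_jr_j\le e^{-\eta d+o(d)}$. In both cases
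\[
  \E^{j-1}\Lambda^k\le(1+2kK^kr_j)^{L_j}=e^{o(d)} .
\]
The measure $\Lambda\,\PP^{j-1}$ differs from $\PP^j$ by negligible mass, and it gives mass at most $e^{-(k-1)\delta d+o(d)}$ to the event $\{\Lambda>e^{\delta d}\}$. Letting $\delta\to0$ and $k\delta\to\infty$ slowly proves $\PP^j\preceq\PP^{j-1}$. The last assertion follows because $L_j\le L_i$ for $i\le j$.
\end{proof}

\subsection{One block}

\begin{lemma}\label{lem:block}
Let $\Sigma$ be a function of the contents of a block of level $j$, with at most $2^{TM}$ values. The squared Hellinger distance between its laws under $\PP^j$ and $\PP^{j-1}$ has average over $\theta$ at most $e^{o(d)}p_jTM+\negl$.
\end{lemma}

\begin{proof}
Let $U$ consist of the labels in the block, the shell of every instance, and all instances outside shell $j$. Let $Y$ be the list of instances in shell $j$, with those outside $S_j$ blanked.

Under both $\PP^{j-1}$ and $\PP^0$, the instances in shell $j$ are, given $U$, iid Gaussians conditioned on that shell. Let $R_U$ be the resulting law of $\Sigma$, and let $R_{U,Y}$ be its conditional law given also $(\theta,Y)$. Under $\PP^j$ the labels depend on these instances only through $Y$. So $R_{U,Y}$ is also the law of $\Sigma$ given $(\theta,U,Y)$ under $\PP^j$. Moreover, for each $\theta$, the variable $U$ has the same law under $\PP^j$ and $\PP^{j-1}$, as one sees by exchanging the instances in shell $j$ with their copies.

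By convexity and Lemma~\ref{lem:dom}, the average squared distance is at most
\[
  \E^jh^2(R_{U,Y},R_U)\le e^{o(d)}\,\E^0h^2(R_{U,Y},R_U)+\negl .
\]
Under $\PP^0$ the set $S_j$ is independent of the data. Lemma~\ref{lem:shearer}, applied given $U$, bounds the last expectation by $5p_jTM$.
\end{proof}

\subsection{Induction over the levels}

For a block $B$, let $\Sigma_B$ list the memory states on entering and on leaving $B$ in each epoch. Let $A_B=A_B(\Sigma_B)$ be the set of contents of $B$ that carry each of these entering states to the corresponding leaving state. Let $\Pi_j$ list $\Sigma_B$ over the blocks of level $j$. Following the computation step by step shows that the level sets of $\Pi_j$ are the products $\prod_BA_B$. Also, $\Pi_j$ determines $\Pi_1,\dots,\Pi_{j-1}$ and the output.

Let $G_0$ be the sure event. Let $G_j$ be the event that $G_{j-1}$ holds and that
\begin{equation}
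  \prod_{B'\ne B}\PP^j(A_{B'})\le2\prod_{B'\ne B}\PP^{j-1}(A_{B'})\qquad\text{for every block $B$ of level $j$}.
  \label{eq:good}
\end{equation}
Here $B'$ ranges over level $j$, and the probabilities are for the given $\theta$. Thus $G_j$ is determined by $(\theta,\Pi_j)$.

We show by induction on $j$ that two quantities are small: the probability $\PP^j(G_j^c)$, and the total variation distance between the laws of $(\theta,\Pi_j)$ under $\PP^j$ and $\PP^{j-1}$. The second statement, for all $j$, proves the theorem. Assume that $\PP^{j-1}(G_{j-1}^c)$ is small, which is trivial for $j=1$.

Fix a block $B$ of level $j$. Put
\[
  f_B=\frac{\PP^j(A_B)}{\PP^{j-1}(A_B)},\qquad\Delta_B=\min\{1,(f_B-1)^2\},
\]
with $\Delta_B=1$ if the denominator vanishes. These are functions of $(\theta,\Sigma_B)$.

\emph{Step 1: removing $\theta$ from the other bags.} Let $B_1\supseteq\dots\supseteq B_j=B$ be the blocks of levels $1,\dots,j$ that contain $B$. Start from $\mathbb M_{j-1}=\PP^{j-1}$. For $i=j-1,\dots,1$, the bags outside $B_i$ have law $\PP^i$ under $\mathbb M_i$, and we define $\mathbb M_{i-1}$ by giving them law $\PP^{i-1}$ instead.

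Fix $\theta$. On a level set of $\Pi_i$, the variable $\Delta_B$ depends only on the contents of $B_i$. By Eq.~\eqref{eq:good} at level $i$, and since $G_i\subseteq G_{i-1}$,
\[
  \int_{G_i}\Delta_B\,d\mathbb M_i
  =\sum_{\Pi_i\in G_i}\ \prod_{B'\ne B_i}\PP^i(A_{B'})\int_{A_{B_i}}\Delta_B\,d\mathbb M_i\big|_{B_i}
  \le2\int_{G_i}\Delta_B\,d\mathbb M_{i-1}
  \le2\int_{G_{i-1}}\Delta_B\,d\mathbb M_{i-1}.
\]
Iterating bounds the integral of $\Delta_B$ over $G_{j-1}$ under $\PP^{j-1}$ by $2^{j-1}\int\Delta_B\,d\mathbb M_0$.

Under $\mathbb M_0$, the bags outside $B_1$ have law $\PP^0$, those in $B_i\setminus B_{i+1}$ have law $\PP^i$, and those in $B$ have law $\PP^{j-1}$. The set $B_i\setminus B_{i+1}$ has at most $L_i$ bags, so Lemma~\ref{lem:dom} applies to it. Let $\E^\circ$ denote expectation when $B$ has law $\PP^{j-1}$ and all other bags have law $\PP^0$. We obtain
\begin{equation}
  \E^{j-1}\big[\Delta_B\one_{G_{j-1}}\big]\le e^{o(d)}\,\E^\circ\Delta_B+\negl .
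  \label{eq:step1}
\end{equation}

\emph{Step 2: the block itself.} Under $\E^\circ$ the bags outside $B$ are independent of $\theta$, and we fix them. Then $\Sigma_B$ is a function of the contents of $B$ whose level sets are the sets $A_B$. It has at most $2^{TM}$ values, because the leaving states determine the entering states. Since $\min\{1,(f-1)^2\}\le6(\sqrt f-1)^2$, the mean of $\Delta_B$ for a given $\theta$ is at most six times the squared distance in Lemma~\ref{lem:block}. Therefore
\begin{equation}
  \E^\circ\Delta_B\le e^{o(d)}p_jTM+\negl .
  \label{eq:step2}
\end{equation}

\emph{Step 3: summing over blocks.} Equations \eqref{eq:mesh}, \eqref{eq:rp}, \eqref{eq:blocks}, \eqref{eq:step1} and \eqref{eq:step2} give
\[
  \E^{j-1}\Big[\one_{G_{j-1}}\sum_B\Delta_B\Big]\le\ell TM\,e^{-(I(s_j)+J(s_{j-1})-\eta)d+o(d)}+\negl\le e^{-\epsilon d/3+o(d)} .
\]
By Markov's inequality and the induction hypothesis, $\sum_B(f_B-1)^2$ is small under $\PP^{j-1}$. By Lemmas~\ref{lem:glue} and \ref{lem:dom}, so is $\prod_Bf_B-1$.

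This has two consequences. The total variation distance between the two laws of $(\theta,\Pi_j)$ equals $\E^{j-1}(1-\prod_Bf_B)_+$, so it is small. Also, Eq.~\eqref{eq:good} holds outside an event of small $\PP^{j-1}$-probability, so $\PP^{j-1}(G_j^c)$ is small. Together these show that $\PP^j(G_j^c)$ is small. This completes the induction and proves Theorem~\ref{thm:cost}(a). \qed

\section{A cheaper learner for exact labels}

We prove Proposition~\ref{prop:exact}. For the last assertion, note that
\[
  C^\star\ge\min_{s>0}\Big[I(s)+\tfrac12\ln\frac{2\alpha}s\Big]=I(2)+\tfrac12\ln\alpha>\tfrac12\ln(\alpha+4).
\]

Put $c=2\alpha+6$ and $\eta=\epsilon/3$. Let $\zeta$, $v_+$ and $\mathcal N$ be as in Sec.~\ref{si:upper}. The learner works in rounds, each of which has two parts.

First it reads $\lceil e^{(3+\eta)d}\rceil$ bags. From the first of these with $w\ge\sqrt{cd}$, it picks uniformly one instance with $\|x\|^2\ge(c+2)d$, and stores the point $\theta'\in\mathcal N$ nearest to $x/\|x\|$. If there is no such bag or instance, the round ends.

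Then it reads $\lceil e^{3d}\rceil$ new bags and averages $\zeta N(\theta')$, where $N(\theta')$ now counts all instances with $\ip x{\theta'}\ge v_+$. If the average exceeds $e^{-d}/2$, it stops and outputs $\theta'$. The net point and the counter fit in $O(d^2)$ bits.

\emph{The test.} Let $u=\ip{\theta'}\theta$. For fixed $u\in(0,1)$ and thresholds $v,v'=\sqrt{2\alpha d}\,(1+o(1))$, the bivariate Gaussian tail gives
\[
  n\,\PP\big(\ip x\theta\ge v,\ \ip x{\theta'}\ge v'\big)=\exp\Big(-\alpha\frac{1-u}{1+u}\,d+o(d)\Big).
\]
The left side is increasing in $u$ by Slepian's inequality. If $u>0$ and $u^2\ge c/(c+3)-o(1)$, then $\alpha(1-u)/(1+u)<1/2$ for large $d$. In that case Eqs.~\eqref{eq:chi} and \eqref{eq:chibounds} give $\E[\zeta N(\theta')]\ge e^{-d}$. If $u\le1/2$, they give $\E[\zeta N(\theta')]\le e^{-2d}$. Since $v_+$ exceeds the median of $w$, we have $\E N(\theta')\le1$. By Eq.~\eqref{eq:bernstein} with $r=1$, the test accepts in the first case and rejects in the second, except with negligible probability.

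\emph{The candidates.} Call $x$ \emph{good} if its score is at least $\sqrt{cd}$ and $c+2\le\|x\|^2/d\le c+3$. A good instance gives $u>0$ and $u^2\ge c/(c+3)-o(1)$. Since $\PP(w\ge\sqrt{cd})=e^{-3d+o(d)}$, a round finds a bag with such a label except with negligible probability. By Jensen's inequality and Lemma~\ref{lem:ld}, the instance picked from that bag is good with probability at least
\[
  \frac{n\,\PP(x\text{ good})}{\PP(w\ge\sqrt{cd})\,\big[1+n\,\PP(\|x\|^2\ge(c+2)d)\big]}=e^{-J_c(2)d+o(d)} .
\]
Here we used $\alpha\ge I(c+2)$, which holds because $\ln(2\alpha+8)\ge7$. By Eq.~\eqref{eq:Jc}, $J_c(2)=\frac12\ln(\alpha+4)-3$.

With probability tending to one, the learner therefore stops within $\lceil e^{(J_c(2)+\eta)d}\rceil$ rounds, and its output has $u>1/2$. These rounds use at most $e^{(\frac12\ln(\alpha+4)+2\eta)d+o(d)}$ bags. \qed

\end{document}
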